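# Tight Rates for Periodic Reshuffling: A Phase Transition in the Number of Shuffles

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Reshuffling (RR) draws a new order of the $n$ components in every epoch, whereas Shuffle Once keeps its first order. We determine how the worst-case last-iterate squared distance of constant-stepsize SGD depends on the number $R$ of shuffles, spread evenly over $K$ epochs. The components are smooth and possibly nonconvex, and their average is strongly convex with condition number $\kappa$. Up to logarithmic factors, there is a phase transition at $R\asymp\kappa$. Above it, the method has the same rate and epoch requirement as RR, however long each order is reused. Below it, if each order is used at least twice, the method needs $\kappa^2/\min\{R,\sqrt n\}$ epochs to reduce its initial error. Its rate afterwards is worse than that of RR by a factor $\min\{\kappa,n\}$. In particular, Shuffle Once needs $\kappa^2$ epochs. The lower bounds below the transition hold for every choice of the $R$ permutations. They assume $n\ge24$ and use dimension $O(n!\log n)$.

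## 1 Introduction

Consider minimizing a finite sum
$$F(x)=\frac1n\sum_{i=1}^n f_i(x)$$
by the iteration
$$x_{t+1}=x_t-\eta\nabla f_{i_t}(x_t),\qquad t=0,\dots,T-1,\qquad T=nK,$$
where each of the $K$ epochs visits every index once. *Periodic reshuffling* divides the run into $R$ stages of $r=K/R$ epochs. Each stage draws an independent uniform permutation and uses it for all its epochs. The case $R=K$ is Random Reshuffling (RR), and $R=1$ is Shuffle Once (SO).

Anonymous (2026) recently characterized constant-stepsize RR for smooth, possibly nonconvex components with a strongly convex average. Their answer is governed by
$$K_{\rm nc}=\max\{\kappa,\kappa^2/n\}.$$
RR needs about $K_{\rm nc}$ epochs to make progress, and then improves on with-replacement SGD by a factor $K/K_{\rm nc}$. Earlier last-iterate distance bounds had $\kappa^2$ in place of $K_{\rm nc}$ (Das et al., 2022; Li, 2026).

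In RR, the number $K$ counts both passes over the data and shuffles. We ask how far the guarantee can be improved in the second resource. For convex components and $K\gtrsim\kappa$, one shuffle already gives the worst-case rate of RR (Mishchenko et al., 2020). We show that for nonconvex components, about $\kappa$ shuffles are necessary and sufficient.

### 1.1 Summary of Our Contributions

Let $\mathcal E=G^2/(\mu^2nK)$ be the rate of with-replacement SGD. The table suppresses logarithms and assumes that the initial squared distance exceeds the stated rate. Lower bounds take $n\ge24$, with $n$ even in Theorem 3.1.

| Method | Epochs needed for progress | Rate afterwards | Reference |
|---|---|---|---|
| With-replacement SGD | $\kappa^2/n$ | $\mathcal E$ | Anonymous (2026) |
| RR | $K_{\rm nc}$ | $\mathcal E\,K_{\rm nc}/K$ | Anonymous (2026) |
| $R\gtrsim\kappa$ | $K_{\rm nc}$ | $\mathcal E\,K_{\rm nc}/K$ | Section 3 |
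| $R\lesssim\kappa$, $r\ge2$ | $\kappa^2/\min\{R,\sqrt n\}$ | $\mathcal E\,\kappa^2/K$ | Section 4 |

- **With many shuffles.** The RR guarantee needs only $\widetilde O(\kappa)$ shuffles in total, and further shuffles do not improve it (Theorem 3.1).
- **With few shuffles.** The entire improvement of the rate from $\kappa^2$ to $K_{\rm nc}$ is lost (Theorem 4.1). The initial error can persist for $\kappa^2/\min\{R,\sqrt n\}$ epochs, even when all component gradients vanish at the minimizer (Theorem 4.2). Random permutations match both lower bounds, and no choice of permutations avoids them.

## 2 Problem Setup and Related Work

**Assumption 2.1.** Each $f_i:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with minimizer $x^*$. Moreover,
$$\|x_0-x^*\|\le D,\qquad \frac1n\sum_i\|\nabla f_i(x^*)\|^2\le G^2.$$

An *instance* consists of components and an initial point satisfying this assumption, in any dimension. Write $\kappa=L/\mu$. The upper and lower bounds use, respectively, the logarithms
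$$\Lambda=\log(e+\mu^2T^2D^2/G^2),\qquad \ell=\log(nK\kappa).$$
The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide powers of $\Lambda$ and $\ell$, which the theorems display.

An *$R$-stage order* splits the $K$ epochs into at most $R$ consecutive stages and uses one arbitrary permutation throughout each stage. It has *equal stages* if each contains $r=K/R$ epochs.

### 2.1 Related Work

See Emmanouilidis (2026) for a recent survey.

**With component convexity.** Mishchenko et al. (2020) give the same guarantees for RR and SO, and point out that one may also reshuffle every few epochs. Safran & Shamir (2020; 2021) separate the two methods on quadratics. Their large-epoch lower bound on the function gap of SO is $\Omega(\kappa G^2/(\mu nK^2))$. With nonconvex components, ours is larger by a factor $\kappa$, up to logarithms.

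**Without component convexity.** Das et al. (2022) obtain the rate $\mathcal E\kappa^2/K$ for RR and SO when $K\gtrsim\kappa^2$, in a strongly monotone setting. This is the case $R=1$ of Theorem 4.1(a). Li (2026) proves a related bound for RR. Kim et al. (2025) give lower bounds for one order known to the adversary. Cha et al. (2023) treat arbitrary permutations and obtain a function gap $\Omega(\kappa^2G^2/(\mu n^2K^2))$. Limiting the number of shuffles lets us gain a factor $n$ over this.

**Techniques.** Our first upper bound uses the shifted iterates and swap coupling of Anonymous (2026); see also Nagaraj et al. (2019). From the former we also take the idea of recording the order in the iterate and then seeding a coordinate designed for that order. Related memorization arguments appear in Koren et al. (2022) and Schliserman et al. (2024). Components that rotate through an epoch appear in Kim et al. (2025). The conservation law in our trap is analogous to the balancedness law of Du et al. (2018).

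## 3 Convergence with Many Shuffles

**Theorem 3.1 (Many shuffles).** *Let $n\ge2$ and $G,D>0$.*

*(a) If $R\ge C\Lambda\kappa$ and $K\ge C\Lambda\kappa^2/n$, periodic reshuffling with $\eta=8\Lambda/(\mu T)$ satisfies, on every instance,*
$$\mathbb E\|x_T-x^*\|^2\le C\Lambda^2\frac{K_{\rm nc}G^2}{\mu^2nK^2}.$$

*(b) If $n\ge24$ is even, $\kappa\ge4096$ and $K\ge K_{\rm nc}$, there is an instance of dimension $n+4$ on which, for every $R$ dividing $K$ and every $\eta>0$,*
$$\mathbb E\|x_T-x^*\|^2\ge c\min\Big\{D^2,\frac{K_{\rm nc}G^2}{\mu^2nK^2}\Big\}.$$

The proof is in Appendix B. Swapping two entries of a reused permutation changes $2r$ updates, which could cost a factor $r$ in the sampling bias. However, the two changes within each epoch nearly cancel. When $\eta Lnr$ is small, all the changes together have the same order of effect as one.

The epoch requirement is also necessary. For $\kappa\ge1024\,n\log_2n$ and $K\le\kappa^2/(16384n)$, Anonymous (2026, Appendix D.1.1) constructs an instance with error at least $3D^2/16$ for every constant stepsize and permutation sequence. For smaller $\kappa$, the requirement already follows from $K\ge R\gtrsim\kappa$, up to logarithms.

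## 4 Convergence with Few Shuffles

### 4.1 Convergence of Periodic Reshuffling

Define
$$K_R=\frac{\kappa^2}{\min\{R,\sqrt n\}}.$$

**Theorem 4.1 (Few shuffles).** *Let $n\ge2$ and $G,D>0$.*

*(a) If $K\ge C\Lambda^2K_R$, periodic reshuffling with $\eta=8\Lambda/(\mu T)$ satisfies, on every instance,*
$$\mathbb E\|x_T-x^*\|^2\le\frac2\mu\,\mathbb E[F(x_T)-F(x^*)]\le C\Lambda^2\frac{\kappa^2G^2}{\mu^2nK^2}.$$

*(b) If $n\ge24$ and $R\le c\kappa/\ell^2$, there is an instance of dimension $O(n!\log n)$ on which*
$$\|x_T-x^*\|^2\ge c\min\Big\{D^2,\frac{\kappa^2G^2}{\ell^2\mu^2nK^2}\Big\}$$
*for every $\eta>0$ and every $R$-stage order with equal stages of $r\ge2$ epochs. If $K\ge\kappa^2$, the bound holds for arbitrary stage lengths.*

By strong convexity, the bounds also match for the function gap. The next theorem shows that $K_R$ is the correct threshold.

**Theorem 4.2 (Initialization lower bound).** *Let $n\ge24$, $R\le c\kappa/\ell^2$, and $K=Rr\le cK_R/\ell$ with $r\ge2$. There is an instance of dimension $O(n!\log n)$, with $\nabla f_i(x^*)=0$ for all $i$, on which*
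$$\|x_T-x^*\|^2\ge cD^2$$
*for every $\eta>0$ and every $R$-stage order with equal stages.*

The proofs are in Appendix C. The memorization construction of Anonymous (2026) amplifies a coordinate within one epoch, which requires $\eta Ln$ to be at least logarithmic. We need to handle $\eta Ln\ll1$, and use two mechanisms that act over many epochs.

The first is a *trap*. A repeated order makes some coordinates oscillate with amplitude $\eta G\sqrt n$. Once the order has been recorded, this oscillation produces a force of order $L\eta G\sqrt n$. That force can hold the iterate at distance about $\kappa\eta G\sqrt n$ from the minimizer. A shuffle releases the iterate, but the distance falls by only a fraction $\widetilde O(1/\kappa)$ before the trap forms again.

The second is a *spiral*, along which a coordinate grows by a factor $\exp(c(\eta Ln)^2)$ per epoch when $\eta Ln\le1$. It yields the branch $\kappa^2/R$ of the threshold. The trap, driven by gradient noise of size $LD$ away from the minimizer, yields the branch $\kappa^2/\sqrt n$.

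### 4.2 Comparison with RR and With-replacement SGD

Assume that $D^2$ exceeds the rates being compared, and ignore logarithms.

**Case 1: $R\gtrsim\kappa$.** Periodic reshuffling matches RR and overtakes SGD at $K\asymp K_{\rm nc}$.

**Case 2: $R\lesssim\kappa$.** The large-epoch rate is worse than that of RR by $\kappa^2/K_{\rm nc}=\min\{\kappa,n\}$. The method is slower than SGD throughout $\kappa^2/n\lesssim K\lesssim\kappa^2$. Additional shuffles shorten the initial phase until $R\asymp\sqrt n$, but they leave the eventual rate equal to that of SO.

## 5 Conclusion

With nonconvex components and a constant stepsize, about $\kappa$ shuffles are necessary and sufficient for the worst-case rate of RR. The rate changes by a factor $\min\{\kappa,n\}$ across a polylogarithmic window in $R$.

We do not resolve the behavior inside that window. Since $\ell$ contains $\log K$, our few-shuffle lower bounds also do not address $K\to\infty$ at fixed $\kappa$. Polynomial-dimensional constructions and varying stepsizes remain open.

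## A Overview and Conventions

Appendix B proves Theorem 3.1. Appendix C proves Theorem 4.1(a), reduces the remaining lower bounds to two propositions, and then gives their constructions.

After dividing the components by $L$ and translating, we assume $L=1$, $\mu=1/\kappa$ and $x^*=0$. Put
$$h=\eta n,\qquad N=nr,\qquad \eta_0=\frac1{2\mu T},\qquad a_i=e_i-\tfrac1n\mathbf 1\in\mathbb R^n.$$
A sum of $k$ distinct $a_i$ has squared norm $k(1-k/n)$.

Write $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. If $\sum_i\xi_i=0$ and $\sigma$ is a uniform permutation, cross terms have nonpositive expectation. Hence
$$\Big\|\sum_{j\le k}\xi_{\sigma(j)}\Big\|_{\mathbb E}^2\le\sum_{i=1}^n\|\xi_i\|^2.\tag{1}$$

Our lower bounds are direct sums of blocks, so squared distances and squared noise levels add. Two blocks are always included, each started at $D/2$.

- **Small stepsizes.** If all components equal $\mu u^2/2$ and $\eta\le\eta_0$, then $u_T\ge(1-\eta\mu T)u_0\ge D/4$.
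- **Large stepsizes.** If all components equal $v^2/2$ and $\eta\ge2$, then $|v_T|\ge D/2$.

It therefore suffices to treat $\eta_0\le\eta<2$.

## B Periodic Reshuffling with Many Shuffles

### B.1 Upper Bound

*Proof of Theorem 3.1(a).* The hypotheses give $\eta N\le1/8$ and $\eta\le c\mu$. Condition on the start of a stage, and index its iterates by $0,\dots,N$. Define
$$d_i(x)=\nabla f_i(x)-\nabla f_i(0),\qquad s_t=\sum_{u<t}\nabla f_{i_u}(0),\qquad \tilde x_t=x_t+\eta s_t.$$
Then $\tilde x_{t+1}=\tilde x_t-\eta d_{i_t}(x_t)$, $\tilde x_N=x_N$, and $\|s_t\|_{\mathbb E}\le\sqrt nG$ by (1).

Let $X=\|x_0\|+\eta\sqrt nG$. Since $\|d_i(x)\|\le\|x\|$ and $\eta N\le1/8$, summing the updates gives
$$\|x_t\|_{\mathbb E},\ \|\tilde x_t\|_{\mathbb E}\le2X,\qquad \|x_t\|_{\mathbb E}\ge\|x_0\|-\eta\sqrt nG-X/4.$$
In particular,
$$\mathbb E\|x_t\|^2\ge\tfrac14\|x_0\|^2-C\eta^2nG^2.\tag{2}$$

**Stability under a swap.** Exchange fixed positions $j<j'$ of the stage permutation $\sigma$, and mark the resulting run by primes. Then
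$$x'_t-x_t=-\eta\sum_{u<t}[\nabla f_{i'_u}(x'_u)-\nabla f_{i'_u}(x_u)]-\eta\sum_{u<t}[\nabla f_{i'_u}(x_u)-\nabla f_{i_u}(x_u)].$$
The first term has $\|\cdot\|_{\mathbb E}$-norm at most $\frac18\max_u\|x'_u-x_u\|_{\mathbb E}$.

Put $Q=\nabla f_{\sigma(j')}-\nabla f_{\sigma(j)}$. The second sum consists of at most $r$ pairs $Q(x_u)-Q(x_{u'})$, with $u,u'$ in one epoch, and at most one unpaired term. Every update has $\|\cdot\|_{\mathbb E}$-norm at most $\eta(G+2X)$, and $Q$ is 2-Lipschitz. So a pair contributes at most $2h(G+2X)$, and the unpaired term at most $2(G+2X)$. As $rh\le1/8$,
$$\|x'_t-x_t\|_{\mathbb E}\le6\eta(G+2X).$$
Also $\|s'_t-s_t\|_{\mathbb E}\le2G$, so $\|\tilde x'_t-\tilde x_t\|_{\mathbb E}\le8\eta(G+2X)$.

**The sampling bias.** Suppose step $t$ uses position $j$. For any $j'$, the swapped permutation is uniform, and therefore
$$\mathbb E\langle d_{i_t}(x_t),\tilde x_t\rangle=\mathbb E\langle d_{\sigma(j')}(x'_t),\tilde x'_t\rangle.$$
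By Cauchy–Schwarz and stability, removing the primes from the iterates changes the right side by at most $C\eta X(G+X)$. Averaging over $j'$ gives
$$\big|\mathbb E\langle d_{i_t}(x_t)-\nabla F(x_t),\tilde x_t\rangle\big|\le C\eta X(G+X).\tag{3}$$

**The stage recursion.** Both $\|\nabla F(x)\|^2$ and $\mu\|x\|^2$ are at most $\langle\nabla F(x),x\rangle$. Young's inequality thus gives
$$-2\langle\nabla F(x_t),\tilde x_t\rangle\le-\mu\|x_t\|^2+\eta^2\|s_t\|^2.$$
Expand $\|\tilde x_{t+1}\|^2$, sum over the stage, and use (2) and (3):
$$\mathbb E\|x_N\|^2\le\|x_0\|^2+\eta N\Big[-\frac\mu4\|x_0\|^2+C\eta^2nG^2+C\eta XG+C\eta X^2\Big].$$
Since $\eta\le c\mu$, the last two terms in brackets total at most $\mu X^2/16+C\kappa\eta^2G^2$. Using $X^2\le2\|x_0\|^2+2\eta^2nG^2$, we obtain
$$\mathbb E\|x_N\|^2\le(1-\eta\mu N/8)\|x_0\|^2+C\eta^3N(n+\kappa)G^2.$$
Iterating over stages yields
$$\mathbb E\|x_T\|^2\le e^{-\eta\mu T/8}D^2+C\eta^2(n\kappa+\kappa^2)G^2.$$
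For the stated stepsize, the first term is at most $G^2/(\mu T)^2$, and the claim follows. ∎

### B.2 Lower Bound

*Proof of Theorem 3.1(b).* We add two blocks, both started at zero and with noise at most $g=G/\sqrt2$.

**The branch $\kappa^2/n$.** Let half the components be $x^2/4+gx$, and the others $(\mu-1/4)x^2-gx$. Under our hypotheses, Anonymous (2026, Appendix D.3) proves that RR satisfies
$$|\mathbb Ex_T|\ge\frac{3g}{320\mu^2nK}\qquad\text{for all }\eta\in[\eta_0,2).$$
An epoch acts on this block by an affine map whose slope does not depend on the permutation. So $\mathbb Ex_T$ depends only on the marginal law of each epoch's permutation. The same bound therefore holds for every $R$.

**The branch $\kappa$.** We use a conical version of the tilted wall in Anonymous (2026, Appendix C.3). On $\mathbb R\times\mathbb R^n$, let $\mathcal C=\{(p,y):\|y\|\le\sqrt\mu\,p\}$ and
$$f_i(p,y)=\frac\mu2(p^2+\|y\|^2)+\frac18\operatorname{dist}^2((p,y),\mathcal C)-g\langle a_i,y\rangle.$$
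These components are 1-smooth and $\mu$-strongly convex, and their average is minimized at zero. For $p\ge0$, the distance equals $(\|y\|-\sqrt\mu\,p)_+/\sqrt{1+\mu}$. Thus $p_t\ge0$ for all $t$, and
$$p_{t+1}\ge(1-2\eta\mu)p_t+\frac{\eta\sqrt\mu}8\|y_t\|,\qquad \|y_{t+1}-y_t-\eta ga_{i_t}\|\le\frac\eta2\|y_t\|.$$

Set $k=\lceil\min\{n/4,1/\eta\}\rceil$ and $M=\lfloor1/(4\eta\mu)\rfloor$. Then $k\le n/3$, $\eta k\le3$ and $4k\le M\le T/2$. At least $M/3$ of the last $M$ steps are not among the last $k$ steps of their epoch. For each such step $t$,
$$\eta g\sqrt{k/2}\le\|y_t\|+\|y_{t+k}\|+\frac\eta2\sum_{u=t}^{t+k-1}\|y_u\|.$$
Summing gives $\sum_{t=T-M}^{T-1}\|y_t\|\ge cM\eta g\sqrt k$. Since $(1-2\eta\mu)^M\ge1/2$, it follows that $p_T\ge c\eta g\sqrt{\kappa k}$. Using $K\ge\kappa$,
$$p_T^2\ge c\kappa g^2\min\{\eta^2n,\eta\}\ge c\kappa g^2\eta_0^2n\ge\frac{c\kappa G^2}{\mu^2nK^2}.\qquad∎$$

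## C Periodic Reshuffling with Few Shuffles

### C.1 Upper Bound

*Proof of Theorem 4.1(a).* The hypothesis gives $rh^2\le c$ and $\eta\sqrt n\le c\mu$. Condition on the start of a stage, and let $x^0,\dots,x^r$ be its epoch endpoints. Write
$$x^{k+1}=x^k-h(\nabla F(x^k)+\epsilon_k),\qquad Z_j(x)=\sum_{u\le j}[\nabla f_{\sigma(u)}(x)-\nabla F(x)].$$

**The error in one epoch.** Each $Z_j$ is $2n$-Lipschitz. For any deterministic point $a$, (1) therefore gives
$$\|Z_j(x^k)\|_{\mathbb E}\le\sqrt n(G+\|a\|)+2n\|x^k-a\|_{\mathbb E}.$$
Let $M_k$ be the largest $\|\cdot\|_{\mathbb E}$-distance from $x^k$ to an iterate of that epoch. Smoothness gives $\|\epsilon_k\|_{\mathbb E}\le M_k$ and
$$M_k\le hM_k+h\|\nabla F(x^k)\|_{\mathbb E}+\eta\max_j\|Z_j(x^k)\|_{\mathbb E}.$$
As $h\le1/2$,
$$\mathbb E\|\epsilon_k\|^2\le12h^2\mathbb E\|\nabla F(x^k)\|^2+12\eta^2n(G+\|a\|)^2+48h^2\mathbb E\|x^k-a\|^2.$$

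The descent lemma gives
$$F(x^{k+1})\le F(x^k)-\frac h2\|\nabla F(x^k)\|^2+\frac h2\|\epsilon_k\|^2-\frac1{4h}\|x^{k+1}-x^k\|^2.$$
With $\Phi_k=\mathbb EF(x^k)-F(0)$ and $m_k=\mathbb E\|x^{k+1}-x^k\|^2$, we conclude that
$$\Phi_{k+1}\le\Phi_k-\frac{3h}8\mathbb E\|\nabla F(x^k)\|^2-\frac{m_k}{4h}+6h\eta^2n(G+\|a\|)^2+24h^3\mathbb E\|x^k-a\|^2.\tag{4}$$

**Long stages: $h\mu r>1$.** Here $rh^2\le c$ implies $h\le c\mu$. Take $a=0$. Using $\|\nabla F(x)\|\ge\mu\|x\|$ and $\|\nabla F(x)\|^2\ge2\mu(F(x)-F(0))$ in (4) gives
$$\Phi_{k+1}\le(1-h\mu/2)\Phi_k+6h\eta^2nG^2.$$

**Short stages: $h\mu r\le1$.** Take $a=x^0$, so that $\mathbb E\|x^k-a\|^2\le r\sum_{j<r}m_j$. Unroll (4) with contraction factor $1-h\mu/2$. All weights lie in $[1/2,1]$, so the total coefficient of each $m_j$ is at most $-1/(8h)+24h^3r^2\le0$. Hence
$$\Phi_r\le(1-h\mu r/4)\Phi_0+6hr\eta^2n(2G^2+4\Phi_0/\mu)\le(1-h\mu r/8)\Phi_0+12hr\eta^2nG^2,$$
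where the last step uses $\eta\sqrt n\le c\mu$.

In both cases, iteration gives
$$\mathbb EF(x_T)-F(0)\le\tfrac12e^{-\eta\mu T/8}D^2+96\kappa\eta^2nG^2.$$
Substituting the stepsize proves the claim. ∎

### C.2 Lower Bounds

For the rest of the paper, assume $n\ge24$ and $1\le R\le c\kappa/\ell^2$. This constant $c$ is chosen last, so $\kappa/\ell^2$ exceeds any absolute constant that we need.

**Proposition C.1 (Trap).** *For any $\Delta,g>0$, there is an instance of dimension $O(n!)$, with $\|x_0\|=\Delta$ and noise at most $g$, such that $\|x_T\|\ge\Delta/2$ for every $R$-stage order whenever*
$$\eta_0\le\eta\le12/n,\qquad \eta g\sqrt n\ge C\ell\Delta/\kappa.$$
*If $g=c_0\Delta$ for a suitable absolute constant $c_0$, all component gradients can be made to vanish at the minimizer.*

**Proposition C.2 (Spiral).** *For any $\Delta>0$, there is an instance of dimension $O(n!\log n)$, with $\|x_0\|\le\Delta$ and all $\nabla f_i(0)=0$, such that $\|x_T\|\ge\Delta$ for every $R$-stage order with equal stages of $r\ge2$ epochs whenever*
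$$\eta_0\le\eta\le2,\qquad \min\{1,h\}\ge C\ell R/\kappa.$$

*Proof of Theorem 4.1(b).* Use the trap with $g=G/\sqrt2$ and
$$\Delta=\min\{D/2,\ \kappa\eta_0g\sqrt n/(C\ell)\}.$$
This gives the bound for $\eta\le12/n$. The spiral with $\Delta=D/2$ covers $12/n<\eta<2$.

For unequal stages, add the block $\|y\|^2/8-g\langle a_i,y\rangle$, started at zero. Let $12/n<\eta<2$, $k=\lfloor n/2\rfloor$ and $\rho=1-\eta/4$, so that $\rho^k\le1/e$. The vector $b=\sum_{l=1}^k(e_{i_{T-l}}-e_{i_{T-k-l}})$ satisfies
$$\langle b,y_T\rangle\ge\eta g\Big(\sum_{j<k}\rho^j-\sum_{j\ge k}\rho^j\Big)=4g(1-2\rho^k)\ge g.$$
Thus $\|y_T\|^2\ge g^2/n$, which suffices when $K\ge\kappa^2$. ∎

*Proof of Theorem 4.2.* Take $\Delta=D/2$ in both propositions, and $g=c_0\Delta$. Let $\eta_0\le\eta<2$.

If $R\le\sqrt n$, then $h\ge\kappa/(2K)\ge C\ell R/\kappa$, so the spiral applies. If $R>\sqrt n$, then $\eta\sqrt n\ge\kappa/(2\sqrt nK)\ge C\ell/(c_0\kappa)$. The trap then covers $\eta\le12/n$, and the spiral covers the rest. ∎

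### C.3 Construction of the Recorder

Both propositions use a weak perturbation that identifies the current order. It stores the order in the ranking of the entries of a vector $w\in\mathbb R^n$. It then increases the corresponding entry of a vector $z=(z_\pi)$ indexed by all permutations. A scalar $q$ sets the scale.

Let $P=e^\ell=nK\kappa$, and note that $\eta_0\ge1/P$. Fix a smooth nondecreasing function $\varphi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$.

Given an absolute constant $\nu\in(0,1/8]$, put $m=\lceil10\ell/(\eta\nu)\rceil$. Call step $t$ *settled* if steps $t-n-m,\dots,t$ lie in one stage. For such a step, $\pi_t=(i_{t-n},\dots,i_{t-1})$ is a permutation.

**Lemma C.3.** *Let $H\ge1$ and $\delta=P^{-7}e^{-2\nu H}$. There are $P^{-2}$-smooth functions $\Psi_i(q,w,z)$, with $\nabla\Psi_i(0)=0$, that have the following properties.*

*(i) If $q>0$ and $\|w\|\le q$, then $|\partial_q\Psi_i|\le P^{-2}q$. The vector $-\nabla_z\Psi_i$ has nonnegative entries and norm at most $P^{-2}q$.*

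*(ii) Let $1/P\le\eta\le2$ and $\eta n\le H$. Suppose that $q_0>0$, $w_0=0$, and for all $s<t$,*
$$w_{s+1}=(1-\eta\nu)w_s-\eta\nabla_w\Psi_{i_s}(q_s,w_s,z_s),\qquad |q_{s+1}-q_s|\le\eta\nu q_s/2.$$
*Then $\|w_t\|\le q_t$. If $t$ is settled and $\pi=\pi_t$, then also*
$$-\partial_{z_\pi}\Psi_{i_t}(q_t,w_t,z_t)=\delta^3q_t\operatorname{sech}^2(z_{t,\pi}/q_t).$$

*Proof.* Define
$$\chi_\pi(v)=\varphi(2-\|v\|^2)\prod_{j=1}^{n-1}\varphi\Big(\frac{v_{\pi(j+1)}-v_{\pi(j)}}\delta-1\Big).$$
These functions have disjoint supports, contained in the ball of radius $\sqrt2$. Their derivatives of order $k\le2$ have norm at most $C(n/\delta)^k$. Set
$$S(q,w,z)=q^2\sum_\pi\chi_\pi(w/q)\tanh(z_\pi/q)$$
for $q>0$, and $S=0$ otherwise.

Near any point with $q>0$, at most one summand is nonzero. On differentiating it, every factor $z_\pi/q$ is accompanied by an exponentially decaying derivative of $\tanh$. Hence $\|\nabla S\|\le Cnq/\delta$ and $\|\nabla^2S\|\le Cn^2/\delta^2$ on $q>0$. The gradient extends continuously by zero to $q\le0$, so $S$ is globally $Cn^2/\delta^2$-smooth.

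Let
$$\Psi_i=-P^{-3}qw_i-\delta^3S.$$
This function is $P^{-2}$-smooth, and $\delta^3\|\nabla S\|\le P^{-3}\delta q$ for $q>0$. Part (i) follows.

For (ii), put $\alpha=\eta\nu\in[P^{-2},1/4]$, and define
$$v_s=w_s/q_s,\qquad \gamma=\frac{\eta P^{-3}}{1-\alpha},\qquad \rho_s=(1-\alpha)\frac{q_s}{q_{s+1}}\in[e^{-2\alpha},1-\alpha/2].$$
The update becomes $v_{s+1}=\rho_s(v_s+\gamma(e_{i_s}+\epsilon_s))$ with $\|\epsilon_s\|\le\delta$. Thus
$$v_t=\gamma\sum_{s<t}W_s(e_{i_s}+\epsilon_s),\qquad W_s=\prod_{u=s}^{t-1}\rho_u.$$
Since $\sum_sW_s\le2/\alpha$, we have $\|v_t\|\le4\gamma/\alpha\le1$.

Suppose $t$ is settled, and note that $W_{t-n}\ge e^{-2\nu H}$. For $j<n$, we bound the contributions to $(v_{t,\pi(j+1)}-v_{t,\pi(j)})/\gamma$.

- Each occurrence $s<t$ of $\pi(j)$ in the current stage is followed by $\pi(j+1)$ at step $s+1<t$. The pair contributes $W_{s+1}-W_s\ge\alpha W_{s+1}/2$. The last pair alone gives at least $\alpha W_{t-n}/2$. Other occurrences of $\pi(j+1)$ contribute positively.
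- Earlier stages subtract at most $(2/\alpha)e^{-\alpha m/2}W_{t-n}\le\alpha W_{t-n}/8$.
- The errors $\epsilon_s$ subtract at most $4\delta/\alpha\le\alpha W_{t-n}/8$.

Each consecutive gap is therefore at least $\gamma\alpha e^{-2\nu H}/4\ge2\delta$. So $\chi_\pi(v_t)=1$, which proves (ii). ∎

### C.4 Construction of the Trap

*Proof of Proposition C.1.* We choose small absolute constants $\beta$, $\nu$ and $c_2$, in that order. Replacing $f_i(x)$ by $s^2f_i(x/s)$ multiplies the iterates and noise by $s$, and preserves $L$ and $\mu$. We may therefore assume
$$\Delta=c_2\kappa/\ell,\qquad A:=\eta g\sqrt n\ge1.$$
Note that $\Delta$ is large and $\eta\le1/2$.

**The components.** Fix a smooth 4-periodic function $\psi$ with $|\psi|\le2$ and $\psi(p)=p$ on $[-1,1]$. Then $\psi'=1$ on each *cell* $[4j-1,4j+1]$. With $k=\lfloor n/2\rfloor$ and positions taken modulo $n$, set
$$b_{\pi(j),\pi}=\frac1{\sqrt n}\sum_{l=1}^k\big(e_{\pi(j-l)}-e_{\pi(j-k-l)}\big),\qquad V_{i,\pi}(y)=\frac{\langle b_{i,\pi},y\rangle}{\sqrt{1+\|y\|^2}}.$$
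We have $\|b_{i,\pi}\|\le1$, $b_{i,\pi}\perp\mathbf 1$ and $\sum_ib_{i,\pi}=0$. Writing $\zeta=e^{\psi(p)}z$, define
$$U_i(p,y,z)=\tfrac12\varphi(2-625\|\zeta\|^2)\sum_\pi V_{i,\pi}(y)\zeta_\pi^2.$$
Then $\sum_iU_i=0$, and $U_i$ vanishes for $\|z\|\ge1/2$.

The bilinear map $(\zeta,\zeta')\mapsto\sum_\pi\zeta_\pi\zeta'_\pi b_{i,\pi}$ has norm at most 1. The map $y\mapsto y/\sqrt{1+\|y\|^2}$ and its first two derivatives are bounded by absolute constants. Hence $\|\nabla U_i\|,\|\nabla^2U_i\|\le C$, independently of the dimension. Differentiation also gives
$$\partial_pU_i=\psi'(p)\langle z,\nabla_zU_i\rangle,\qquad \partial_{z_\pi}U_i=\Gamma_{i,\pi}z_\pi,\tag{5}$$
where $|\Gamma_{i,\pi}|\le C$ and $|\Gamma_{i,\pi}-e^{2\psi(p)}V_{i,\pi}(y)|\le C\|z\|^2$.

Use Lemma C.3 with $H=12$, and let
$$f_i=\mu p^2+\frac18\|y\|^2+\frac\nu2(\|z\|^2+\|w\|^2)-g\langle a_i,y\rangle-\beta U_i(p,y,z)+\Psi_i(p,w,z).$$
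For small $\beta$, each component is $1/2$-smooth. The average is a $2\mu$-strongly convex quadratic plus a $P^{-2}$-smooth function with zero gradient at the origin. It is thus $\mu$-strongly convex with minimizer zero. Start at $p_0=\Delta$, with all other coordinates zero.

Suppose, for a contradiction, that $p_t<\Delta/2$ first occurs at a time $\tau\le T$.

**Step 1: basic bounds.** We claim that for $t\le\tau$,
$$\|w_t\|\le p_t\le P,\qquad z_t\ge0,\qquad \|z_t\|\le1.$$
If these hold at $t<\tau$, then
$$(1-3\eta\mu)p_t-\eta/2\le p_{t+1}\le p_t+\eta/2.\tag{6}$$
Because $p_t\ge\Delta/2$ is large, the hypothesis of Lemma C.3(ii) continues to hold. Also $p_{t+1}\le\Delta+6K\le P$.

Each $z_\pi$ is multiplied by the positive number $1-\eta\nu+\eta\beta\Gamma_{i_t,\pi}$ and receives a nonnegative seed. The seeds have total norm at most $\eta/P$. If $\|z_t\|\le1/2$, the vector moves by at most $1/2$. Otherwise $\nabla U_i=0$, and $\|z_{t+1}\|\le1-\eta\nu+\eta/P\le1$. This proves the claim by induction.

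**Step 2: alignment with the order.** Let $\rho=1-\eta/4$ and
$$\bar y_t=\eta g\sum_{s<t}\rho^{t-1-s}a_{i_s}.$$
For small $\beta$, we have $\|y_t-\bar y_t\|\le C\beta\le1/200$. Any sum of consecutive $a_{i_s}$ has norm at most $\sqrt n$, and $\bar y_t/(\eta g)$ is a convex combination of such sums. Thus $\|\bar y_t\|\le A$.

Fix a settled step $t_1<\tau$ and put $\pi=\pi_{t_1}$. For $t\ge t_1$ in the same stage, define $y_t^\infty$ like $\bar y_t$, with the stage's order extended periodically into the infinite past. It also has norm at most $A$, so
$$\|\bar y_t-y_t^\infty\|\le2A\rho^m\le2AP^{-10}.$$
Summing geometric series gives
$$\langle b_{i_t,\pi},y_t^\infty\rangle=\frac{\eta g}{\sqrt n}\,\frac{(1-\rho^k)^2}{(1-\rho)(1-\rho^n)}\ge A\frac{k^2}{n^2}\rho^k\ge\frac A{45}.$$
Here we used $k\ge n/3$ and $\rho^k\ge(1-3/n)^{n/2}\ge1/5$. It follows that $V_{i_t,\pi}(y_t)\ge1/90$.

**Step 3: $z$ cannot stay small.** Put $c_1=e^{-4}/90$ and $\nu=c_1\beta/4$. Lemma C.3 gives $z_{t_1+1,\pi}\ge P^{-23}$. For later steps $t<\tau$ of this stage, Step 2, (5) and $\log(1+s)\ge s-s^2$ for $|s|\le1/2$ give
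$$\log z_{t+1,\pi}-\log z_{t,\pi}\ge\eta\beta\big(c_1/2-C\|z_t\|^2\big),$$
provided that $\beta$ is small.

Let $t_1<t_2\le\tau$, with steps $t_1,\dots,t_2-1$ in this stage. Since $z_{t_2,\pi}\le1$, summing yields
$$\eta(t_2-t_1)\le C(\ell/\beta+Z),\qquad Z:=\eta\sum_{t=t_1}^{t_2-1}\|z_t\|^2.\tag{7}$$

**Step 4: a cell cannot be crossed downward.** Suppose in addition that $p_t$ lies in a cell below $\Delta$ for $t_1\le t<t_2$. Consider
$$J_t=p_t-\tfrac12\|z_t\|^2.$$
By (5), the first-order contributions of $U_i$ to $J_{t+1}-J_t$ cancel. Lemma C.3(i) then gives
$$J_{t+1}-J_t\ge\eta(\nu\|z_t\|^2-4\mu\Delta)-\tfrac12\|z_{t+1}-z_t\|^2\ge\eta\Big(\frac\nu2\|z_t\|^2-5\mu\Delta\Big).$$
The last inequality uses $\|z_{t+1}-z_t\|\le\eta(C\beta\|z_t\|+\mu\Delta)$ and $C^2\beta^2\le\nu/2$.

Recall that $\mu\Delta=c_2/\ell$. Summing and applying (7), we obtain for small $c_2$
$$J_{t_2}-J_{t_1}\ge(\nu/2-Cc_2/\ell)Z-Cc_2/\beta\ge-1/4.$$
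Since $\|z\|\le1$, this implies
$$p_{t_2}\ge p_{t_1}-3/4.\tag{8}$$

**Step 5: counting stages.** By (6), $\hat p_t=\min\{p_t,\Delta\}$ decreases by at most $\eta$ per step.

Over the settled steps of one stage before $\tau$, it decreases by at most 6. Otherwise it crosses a whole cell. Let $t_2$ be its first time below that cell, and $t_1-1$ its last earlier time above it. Then $p_{t_1}-p_{t_2}>2-\eta$, contradicting (8).

Each stage has at most $n+m$ unsettled steps. The total decrease up to time $\tau$ is therefore at most
$$R\big(6+\eta(n+m)\big)\le11R\ell/\nu<\Delta/2,$$
because $R\le c\kappa/\ell^2$. This contradicts the definition of $\tau$.

**Removing the noise at the minimizer.** If $g=c_0\Delta$, multiply the term $g\langle a_i,y\rangle$ by
$$\varphi(2p/\Delta)\,\varphi(2-\|y\|^2/\Delta^2).$$
The new terms still sum to zero. They have zero gradient at the origin, and Hessian norm at most $Cc_0\le1/2$. The trajectory above has $p_t\ge\Delta/2$ and $\|y_t\|\le12g/\sqrt n+1\le\Delta$, so it is unchanged. ∎

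### C.5 Construction of the Spiral

*Proof of Proposition C.2.* Identify $\mathbb R^2$ with $\mathbb C$, write $\iota$ for the imaginary unit, and let $\omega=e^{2\pi\iota/n}$.

**The components.** For $u\in\mathbb R$ and $y\in\mathbb C$, define
$$B(u,y)=\varphi(2-|y|^2/u^2)\operatorname{Re}(y\,u^{1-\iota})$$
when $u>0$, and $B=0$ otherwise. For $s>0$, we have $B(su,s^{1+\iota}y)=s^2B(u,y)$, and multiplication by $s^\iota$ is a rotation. At $u=1$, all derivatives have compact support in $y$. Hence $\|\nabla B\|\le Cu$ and $\|\nabla^2B\|\le C$ on $u>0$, so $B$ is globally $C$-smooth.

Choose a small absolute constant $\beta\le1/100$, and put $\nu=\beta^2/10^4$. For each power of two $H\in[1,4n]$, use Lemma C.3 to form the block
$$f_i=\mu(q^2+\|z\|^2)+\frac\nu2\|w\|^2+\sum_\pi\Big[\frac18|y_\pi|^2-\beta B\big(z_\pi,\omega^{\pi^{-1}(i)}y_\pi\big)\Big]+\Psi_i(q,w,z).$$
Different $B$ terms act on disjoint coordinates, so $f_i$ is 1-smooth. These terms average to zero over $i$, because $\sum_{j=1}^n\omega^j=0$. The average is therefore $\mu$-strongly convex, and all component gradients vanish at zero.

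There are at most $n$ blocks. Start each at $q_0=\Delta/\sqrt n$, with its other coordinates zero. Given $\eta$, we analyze the block with the smallest $H\ge h$, so that $H\le\max\{1,2h\}$.

**Step 1: an invariant cone.** By induction, $|q_{t+1}-q_t|\le3\eta\mu q_t$, so Lemma C.3 applies throughout. In particular, $q_t\ge q_0e^{-4\eta\mu T}$.

Fix $\pi$, and write $u=z_\pi$, $y=y_\pi$, $j=\pi^{-1}(i_t)$ and $\rho=1-\eta/4$. If $|y|\le u$ and $u>0$, put $\zeta=\omega^jy/u^{1+\iota}$. The update satisfies
$$y^+=\rho y+\eta\beta\omega^{-j}u^{1+\iota},\qquad u^+\ge u\big(1-2\eta\mu+\eta\beta\operatorname{Re}((1-\iota)\zeta)\big).\tag{9}$$
The inequality omits only the nonnegative seed. Consequently,
$$|y^+|\le(\rho+\eta\beta)u\le(1-\eta/8)u\le u^+.$$
At $u=y=0$, only the seed acts. So $|y|\le u$ holds at all times, under every order.

**Step 2: seeding in the last stage.** Since $\eta N\ge\kappa/(2R)\ge C\ell$, we have $m+1\le N/4$. As $r\ge2$, the step $t_1=T-N+n+m$ is settled, and $M=T-t_1-1\ge N/4$ steps follow it.

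From now on take $\pi=\pi_{t_1}$. If $u_{t_1}\le q_{t_1}$, apply Lemma C.3(ii). Otherwise use $u^+\ge3u/4$. In either case,
$$u_{t_1+1}\ge P^{-23}e^{-6\nu H-4\eta\mu T}q_0.\tag{10}$$

**Step 3: growth.** During the remaining steps, $j$ increases by one modulo $n$ at each step. We continue this convention to define $\zeta_T$. With $\lambda_t=\log(u_{t+1}/u_t)$, equation (9) gives
$$\zeta_{t+1}=\omega(\rho\zeta_t+\eta\beta)e^{-(1+\iota)\lambda_t}.$$
Without the last factor, the fixed point would be $\zeta_*=\eta\beta/(\omega^{-1}-\rho)$. Let $a=|\zeta_*|$. Since $\eta/4\le|\omega^{-1}-\rho|\le\eta/4+2\pi/n$,
$$\tfrac17\beta\min\{1,h\}\le a\le4\beta.$$

Write $\omega^{-1}-\rho=X-\iota Y$. Then $Y>0$ and $X\ge-Y\tan(\pi/n)\ge-Y/3$. Thus $X+Y\ge\frac12\sqrt{X^2+Y^2}$, which says that
$$\operatorname{Re}((1-\iota)\zeta_*)\ge a/2.$$

Let $E_t=|\zeta_t-\zeta_*|\le2$. From $e^{\lambda_t}\ge1-\eta/8\ge3/4$, we get $\rho e^{-\lambda_t}\le1-\eta/8$ and $|e^{-(1+\iota)\lambda_t}-1|\le2|\lambda_t|$. Hence
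$$E_{t+1}\le(1-\eta/8)E_t+2a|\lambda_t|.\tag{11}$$
Put $d_t=\eta(2\mu+\sqrt2\beta E_t)\le1/2$. By (9), $e^{\lambda_t}\ge1+\eta\beta a/2-d_t$, so
$$\lambda_t\ge\eta\beta a/4-2d_t,\qquad |\lambda_t|\le\lambda_t+4d_t.\tag{12}$$

Let $\Sigma=\sum\lambda_t$ and $Q=\sum d_t$, summed over the last $M$ steps. Equations (11) and (12) give $\eta\sum E_t\le16+16a(\Sigma+4Q)$. As $a\le4\beta$ and $\beta\le1/100$,
$$Q\le2\eta\mu M+\tfrac14+\tfrac1{100}(\Sigma+4Q).$$
Combining this with $\Sigma\ge\eta\beta aM/4-2Q$ yields
$$\Sigma\ge\eta\beta aM/5-5\eta\mu M-1.\tag{13}$$

**Step 4: growth exceeds the losses.** Set $\mathcal G=\beta^2rh\min\{1,h\}/140$. By (10), (13) and $\eta M\ge rh/4$,
$$\log(u_T/q_0)\ge\mathcal G-9\eta\mu T-6\nu H-23\ell-1.$$
We have $\eta\mu T=rhR/\kappa$ and $rh\ge\kappa/(2R)$. The hypothesis $\min\{1,h\}\ge C\ell R/\kappa$ therefore gives $9\eta\mu T\le\mathcal G/4$ and $\mathcal G\ge52\ell$. The choice of $\nu$ gives $6\nu H\le1+\mathcal G/4$. Thus $\log(u_T/q_0)\ge\ell$, and
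$$\|x_T\|\ge u_T\ge P\Delta/\sqrt n\ge\Delta.\qquad∎$$
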